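\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\vi}{{\bm{i}}}
\newcommand{\vj}{{\bm{j}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Set2Graph Universality: Building Hypergraphs From Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Set2Graph network encodes the elements of a set and then labels each $k$-tuple
by applying one multilayer perceptron to its $k$ codes. Serviansky et al.\ proved
that these networks approximate every continuous equivariant set-to-$k$-edge
function. Their proof rests on a structure theorem for equivariant polynomials.

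This paper proves the same theorem with one explicit formula and one finite
subcover. The formula shows that the target is nearly a maximum of finitely many
sums of node features. No polynomials, separating invariants, or
Stone--Weierstrass theorem are involved, and the perceptron can be written down
exactly. We also verify from first principles that DeepSets satisfies the
theorem's assumption on the encoder, so for ReLU DeepSets the whole result depends
on no outside theorem.
\end{abstract}

\section{Introduction}
We study the approximation of functions that receive a set of $n$ vectors and
return a feature vector for each $k$-tuple of its elements. Deciding which pairs
of particles share an origin is an example with $k=2$. For such tasks Serviansky
et al.\ \cite{s2g} introduced the model $F^k=\psi\circ\beta\circ\phi$. Here $\phi$
is a universal set-to-set network, $\beta$ concatenates the codes of the members
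of a tuple, and $\psi$ applies a multilayer perceptron (MLP) to every tuple
separately. Their main theorem says that $F^k$ is \emph{universal}.

Why should codes of single elements suffice to label tuples? The usual answer is
that the codes can describe the entire input set, after which a general
approximation theorem supplies a decoder. We give a more direct answer. View the
target values on one input set as finitely many heights over the space of
$k$-tuples. Place a cone below them and raise it until it first touches one. The
height it reaches does not depend on the order of the set, so $\phi$ can compute
it. A cone in the $\ell_1$ norm is a sum of one term for each member of the tuple,
so $\psi$ has only to add these terms and take a maximum over several cones.

In this paper we: (i) turn this picture into a complete proof of the theorem, for
all $n$ and $k$, all feature dimensions, all compact domains, and every universal
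choice of $\phi$; and (ii) show that the assumption on $\phi$ conceals no hard
step, by giving a short self-contained proof of it for DeepSets.

\section{Previous work}
\textbf{Equivariant polynomials.} The proof in \cite{s2g} approximates the target
by a polynomial, averages it over the symmetric group, and rewrites the result
using generators of the ring of multisymmetric polynomials \cite{rydh}. The pieces
are then approximated by networks. This extends the method by which Segol and
Lipman \cite{segol} proved that DeepSets \cite{zaheer} is set-to-set universal. A
second argument in \cite{s2g}, through the singular value decomposition, treats
$k=2$ under additional assumptions.

\textbf{Separation of orbits.} Maehara and NT \cite{maehara} regard an equivariant
function as an invariant function of a pair (input, tuple) and apply the
Stone--Weierstrass theorem on the orbit space. Azizian and Lelarge \cite{azizian}
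develop this into a general passage from separation to approximation. For $k=1$,
see also the representation theorem in \cite{wang} and the approximation rates in
\cite{siegel}. We are not aware of a later proof written for the Set2Graph model
itself. The shortest one we can assemble from these works shows that a tuple,
together with a complete invariant of the set, determines the orbit of the pair,
and then invokes Stone--Weierstrass and the universality of MLPs. From that route
we keep only the use of pairs and the elementary observation \eqref{e:twins}
below, whose case $k=1$ appears, for example, in \cite{park}.

\textbf{Other related methods.} Our analytic tools are classical. Envelopes of
cones appear in McShane's extension formula \cite{mcshane}. Raising fixed $\ell_1$
cones as far as a given function permits is the max-plus projection onto the
Lipschitz finite elements of Akian, Gaubert and Lakhoua \cite{akian}. Extracting a
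finite maximum by compactness comes from the lattice argument in \cite{stone}.
Lattice arguments for neural networks appear in \cite{anil}, and a closed-form
construction of Lipschitz DeepSets in \cite{hong}. What we add is the remark that
the max-plus projection, applied to each input set separately, has continuous
\emph{invariant} coefficients and is already in Set2Graph form.

\section{Hypergraph models on sets}
We recall the setting of \cite{s2g}. Fix $1\le k\le n$, and write
$[n]=\{1,\ldots,n\}$ and $t_+=\max(t,0)$.

\paragraph{Sets and $k$-edges.} A set is stored as a matrix
$X\in\R^{n\times\din}$ with rows $x_1,\ldots,x_n$, some of which may coincide. As
in \cite{s2g}, a $k$-edge is a tuple $\vi=(i_1,\ldots,i_k)$ of \emph{distinct}
indices. Let $I\subset[n]^k$ be the set of $k$-edges, and let
$x_\vi=[x_{i_1},\ldots,x_{i_k}]\in\R^{k\din}$ be the concatenation of the rows
selected by $\vi$.

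\paragraph{Equivariance.} A permutation $\sigma\in S_n$ acts by moving row $\ell$
to position $\sigma(\ell)$. Throughout, $K\subset\R^{n\times\din}$ is nonempty,
compact, and closed under this action. The last requirement costs nothing, since a
compact set can be replaced by the union of its $n!$ reorderings. A
set-to-$k$-edge function $G:K\to\R^{I\times\dout}$ is \emph{equivariant} if
\[
 G(\sigma\cdot X)_{\sigma(\vi)}=G(X)_\vi
 \qquad\text{for all } X\in K,\ \vi\in I,\ \sigma\in S_n,
\]
where $\sigma(\vi)=(\sigma(i_1),\ldots,\sigma(i_k))$. For $k=1$ we speak of
\emph{set-to-set} functions. A function $c:K\to\R$ is \emph{invariant} if
$c(\sigma\cdot X)=c(X)$ for all $X$ and $\sigma$.

\paragraph{$\phi$ component.} The encoder
$\phi:\R^{n\times\din}\to\R^{n\times d_1}$ is taken from a \emph{set-to-set
universal} family. This means a family of continuous equivariant maps that, for
every $d_1$, approximates every continuous equivariant $H:K\to\R^{n\times d_1}$
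uniformly on $K$. This requirement is part of the definition of the model in
\cite{s2g}. Section~\ref{s:deepsets} verifies it for DeepSets.

\paragraph{$\beta$ and $\psi$ components.} The layer $\beta$ concatenates $k$ rows
of $\phi(X)$, and $\psi$ feeds the result to an MLP $m:\R^{kd_1}\to\R^{\dout}$.
Altogether,
\begin{equation}\label{e:model}
 F^k(X)_\vi=m\big([\phi(X)_{i_1},\ldots,\phi(X)_{i_k}]\big).
\end{equation}
The activation of $m$ is the ReLU $t\mapsto t_+$, or any other activation for
which MLPs approximate continuous functions on compact sets. The identities
\begin{equation}\label{e:relu}
 t=t_+-(-t)_+,\qquad |t|=t_++(-t)_+,\qquad \max(s,t)=s+(t-s)_+
\end{equation}
show that a map built from affine maps, absolute values, and finite maxima is
exactly a ReLU MLP.

\section{Universality of the Set2Graph model}\label{s:main}
The following two statements are Theorems 1 and 2 of \cite{s2g}.

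\begin{theorem}\label{t:main}
For every continuous equivariant $G:K\to\R^{I\times\dout}$ and every $\epsilon>0$,
some network of the form \eqref{e:model} satisfies
\[
 \max_{X\in K,\ \vi\in I}\norm{G(X)_\vi-F^k(X)_\vi}_\infty<\epsilon .
\]
\end{theorem}

\begin{theorem}\label{t:hyper}
Continuous equivariant functions $G^1,\ldots,G^k$ on $K$, with values on edges of
sizes $1,\ldots,k$, can be uniformly approximated by networks $F^1,\ldots,F^k$
that share one encoder $\phi$.
\end{theorem}

The proof has two parts: (i) approximating $G$ by a maximum of cones with
invariant heights, and (ii) reading this maximum as a network.

\subsection{Cones with invariant heights}

\begin{theorem}\label{t:cones}
Let $G:K\to\R^{I}$ be continuous and equivariant, and let $\epsilon>0$. There are
finitely many points $y^r\in\R^{k\din}$, numbers $L_r>0$, and continuous invariant
functions $c_r:K\to\R$, $r\in[R]$, such that for all $X\in K$ and $\vi\in I$,
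\begin{equation}\label{e:cones}
 0\le G(X)_\vi-\max_{r\in[R]}\Big(c_r(X)-L_r\norm{x_\vi-y^r}_1\Big)<\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
First, equal tuples in a set receive equal values:
\begin{equation}\label{e:twins}
 x_\vi=x_\vj\quad\Longrightarrow\quad G(X)_\vi=G(X)_\vj .
\end{equation}
Indeed, if $x_\vi=x_\vj$, the rows outside $\vi$ and the rows outside $\vj$ form
the same multiset. Hence $i_a\mapsto j_a$ extends to a permutation $\sigma$ with
$\sigma\cdot X=X$, and equivariance gives \eqref{e:twins}.

For $y\in\R^{k\din}$ and $L>0$ define
\begin{equation}\label{e:height}
 c_{y,L}(X)=\min_{\vj\in I}\Big(G(X)_\vj+L\norm{x_\vj-y}_1\Big),
 \qquad
 g_{y,L}(X)_\vi=c_{y,L}(X)-L\norm{x_\vi-y}_1 .
\end{equation}
The function $c_{y,L}$ is continuous. It is invariant, because reordering $X$ only
reorders the terms of the minimum. The term $\vj=\vi$ shows that $g_{y,L}\le G$
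everywhere.

At any given pair $(X,\vi)$, equality holds for $y=x_\vi$ and large $L$. To see
this, note that the terms of the minimum with $x_\vj=x_\vi$ equal $G(X)_\vi$ by
\eqref{e:twins}, while the finitely many others tend to infinity with $L$. So the
open sets $\{(X,\vi):g_{y,L}(X)_\vi>G(X)_\vi-\epsilon\}$ cover the compact space
$K\times I$. A finite subcover gives \eqref{e:cones}.
\end{proof}

\subsection{From cones to a network}

\begin{proof}[Proof (of Theorem~\ref{t:main})]
Suppose first that $\dout=1$. Apply Theorem~\ref{t:cones} with $\epsilon/2$, and
split $y^r=[y^r_1,\ldots,y^r_k]$ into blocks in $\R^{\din}$. Using $d_1=Rk$
channels, indexed by $(r,a)\in[R]\times[k]$, put
\begin{equation}\label{e:network}
 H(X)_{\ell,(r,a)}=\frac{c_r(X)}{k}-L_r\norm{x_\ell-y^r_a}_1,
 \qquad
 m([z_1,\ldots,z_k])=\max_{r\in[R]}\sum_{a=1}^k (z_a)_{(r,a)} .
\end{equation}
Then $m([H(X)_{i_1},\ldots,H(X)_{i_k}])$ is the maximum in \eqref{e:cones}, and
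$m$ is a ReLU MLP by \eqref{e:relu}. Since $H$ is a continuous equivariant
set-to-set function, some $\phi$ is within $\epsilon/(2k)$ of $H$ on $K$ in every
entry. Replacing $H$ by $\phi$ changes each sum, and hence their maximum, by at
most $\epsilon/2$. The total error is less than $\epsilon$.

For $\dout>1$, concatenate the functions $H$ of all output coordinates before
choosing $\phi$, and let each coordinate of $m$ read its own channels. For an
activation other than ReLU, finish by approximating $m$ on the compact set of
inputs that it receives in \eqref{e:model}.
\end{proof}

As an example, for $k=2$ and $\dout=1$ the two halves $U,V$ of $H$ give
\[
 G(X)_{ij}\approx\max_{r}\big(U(X)_{ir}+V(X)_{jr}\big),\qquad i\ne j.
\]
This is the matrix product $UV^T$ in max-plus arithmetic. It takes the place of
the singular value decomposition in \cite{s2g}. There, extra assumptions are used
to select the factors continuously and equivariantly. Here, formula
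\eqref{e:height} provides both properties.

\paragraph{Universality for hypergraphs.} Theorem~\ref{t:hyper} follows by the
same concatenation. Join the functions $H$ built for $G^1,\ldots,G^k$, approximate
them by a single $\phi$, and let each MLP read its own channels.

\paragraph{Repeated indices.} Proposition 1 of \cite{s2g} shows that $F^2$ is not
universal if it must also fit the diagonal. Our argument identifies the only
obstruction; the proof is in the appendix.

\begin{proposition}\label{p:diag}
A continuous equivariant $G:K\to\R^{[n]^k\times\dout}$ is a uniform limit of
networks \eqref{e:model} on $K\times[n]^k$ if and only if \eqref{e:twins} holds
for all $X\in K$ and $\vi,\vj\in[n]^k$.
\end{proposition}

\section{Application to DeepSets}\label{s:deepsets}
The proof of Theorem~\ref{t:main} is complete. To use it with a particular encoder
one must know that the encoder is set-to-set universal, and for DeepSets
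\cite{s2g} takes this from \cite{segol}. We now recover that fact as well.
Theorem~\ref{t:cones} assumes nothing about networks, so we may use it without
circularity.

\subsection{Set-to-set universality}
A ReLU DeepSets network alternates entrywise ReLUs with layers
$X\mapsto XA+\one\one^TXB+\one b^T$, where $\one\in\R^n$ is the all-ones vector.
Since $n$ is fixed, pooling by sums or by means gives the same family. We need the
following known fact about invariant functions (cf.\ \cite{zaheer,siegel}). The
appendix proves it directly by counting rows.

\begin{lemma}\label{l:inv}
Every continuous invariant $c:K\to\R$ is a uniform limit of functions
$\rho\big(\sum_{j=1}^nf(x_j)\big)$, where $f$ and $\rho$ are ReLU MLPs.
\end{lemma}

\begin{proposition}[Segol and Lipman \cite{segol}]\label{p:deepsets}
ReLU DeepSets networks are set-to-set universal.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{t:cones} with $k=1$ to each output coordinate of the target,
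and replace each $c_r$ by an $\epsilon$-approximation from Lemma~\ref{l:inv}. The
result is within $2\epsilon$ of the target. By \eqref{e:relu}, its row $\ell$ has
the form $\tau\big(x_\ell,\sum_jf(x_j)\big)$ for ReLU MLPs $\tau$ and $f$. This is
a DeepSets network: layers with $B=0$ compute $[x_\ell,f(x_\ell)]$ in every row,
one layer pools the second block, and further layers with $B=0$ apply $\tau$.
\end{proof}

\subsection{Discussion}
Table~\ref{tab:compare} lists what each proof of Theorem~\ref{t:main} requires for
ReLU MLPs, apart from the shared assumption on $\phi$. The saving comes from the
heights \eqref{e:height}. They are computed from the target, so we never have to
show that they generate the invariants or determine the input set. Telling two
sets apart enters only in Lemma~\ref{l:inv}, when the assumption on $\phi$ is
itself being proved, and there it amounts to comparing multiplicities.

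\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Proof & Invariants & Approximation step & Decoder $m$\\
\midrule
Polynomials \cite{s2g} & ring generators & Stone--Weierstrass & MLP universality\\
Separation, after \cite{maehara,azizian} & separating family & Stone--Weierstrass & MLP universality\\
Section~\ref{s:main} & formula \eqref{e:height} & one finite subcover & formula \eqref{e:network}\\
\bottomrule
\end{tabular}
\caption{Ingredients of three proofs of Theorem~\ref{t:main}.}
\label{tab:compare}
\end{table}

\section{Conclusion}
Set2Graph universality follows from the fact that the highest cone of a given
center and slope below an equivariant function has an invariant height. The proof
also gives slightly more than the theorem asks. The decoder in \eqref{e:network}
depends on the target only through the number of channels, so $\psi$, like
$\beta$, needs no learnable parameters. Whether this fixed decoder trains well is
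a question for experiments.

\appendix
\section{Proofs}

\begin{proof}[Proof (of Lemma~\ref{l:inv})]
We follow the covering scheme of \cite{stone}. Fix $\epsilon>0$, and let
$\mu_X(y)$ be the number of rows of $X$ equal to $y$. For $Y\in K$ and $L>0$ put
\[
 D_{Y,L}(X)=\sum_{y}\Big(\mu_Y(y)-\sum_{j=1}^n\big(1-L\norm{x_j-y}_1\big)_+\Big)_+,
 \qquad
 h_{Y,L}(X)=c(Y)-L\,D_{Y,L}(X),
\]
where $y$ runs over the distinct rows of $Y$. For fixed $X$, the inner sum is
nonincreasing in $L$ and equals $\mu_X(y)$ for large $L$. In particular
$h_{Y,L}(X)$ is nonincreasing in $L$.

If $X$ is a reordering of $Y$, then $D_{Y,L}(X)=0$ and $h_{Y,L}(X)=c(X)$ for all
$L$. Otherwise, since both matrices have $n$ rows, $\mu_X(y)<\mu_Y(y)$ for some
$y$. Then $D_{Y,L}(X)\ge1$ for large $L$, so $h_{Y,L}(X)\to-\infty$. The open sets
$\{h_{Y,L}<c+\epsilon\}$ therefore increase with $L$ and cover $K$, and by
compactness one of them is all of $K$. Call the corresponding function $h_Y$.

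Since $h_Y(Y)=c(Y)$, the open sets $\{h_Y>c-\epsilon\}$, $Y\in K$, also cover $K$.
For a finite subcover, given by $Y_1,\ldots,Y_N$, we obtain
$|c-\max_s h_{Y_s}|<\epsilon$ on $K$. This maximum has the required form: $f$
lists the finitely many functions $(1-L\norm{x-y}_1)_+$ that occur, and $\rho$
performs the remaining operations. Both are ReLU MLPs by \eqref{e:relu}.
\end{proof}

\begin{proof}[Proof (of Proposition~\ref{p:diag})]
Distinctness of indices was used in the proofs of Theorems~\ref{t:cones}
and~\ref{t:main} only to derive \eqref{e:twins}. If \eqref{e:twins} holds on
$[n]^k$, those proofs apply with $[n]^k$ in place of $I$. Conversely, if
$x_\ell=x_{\ell'}$, then exchanging $\ell$ and $\ell'$ fixes $X$, so
$\phi(X)_\ell=\phi(X)_{\ell'}$ by equivariance. Thus every network \eqref{e:model}
satisfies \eqref{e:twins} on $[n]^k$, and so does every limit of such networks.
\end{proof}

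\end{document}
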